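# Delete More Until It Is Stable: A Simpler Proof for Answering Multiple Relational Queries under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Sun, and Yi showed that $d$ select-join-aggregate queries with nonnegative integer weights, self-joins allowed, can be answered in polynomial time under user-level $(\varepsilon,\delta)$-differential privacy with $\ell_2$ error $\tilde O(\sqrt d\cdot \mathrm{DS})$, where $\mathrm{DS}$ is the largest contribution of a user. We give a shorter proof through a different mechanism. It keeps their convex relaxation, but needs neither the sparse vector technique nor a private estimate of the local sensitivity. One inequality bounds both the sensitivity and the bias. For $\varepsilon\le d$, we recover their error bound with its $\log\log \mathrm{DS}$ term removed. For larger $\varepsilon$, their bound is not always attainable, and our mechanism attains it, up to a constant factor, whenever any mechanism does.

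## CCS CONCEPTS

• **Theory of computation → Theory of database privacy and security**.

## KEYWORDS

Differential privacy; Self-joins; Propose-test-release

## 1 INTRODUCTION

A group-by query over a relational database returns a vector, and one person may influence many of its coordinates. Under *user-level differential privacy (DP)* [15], this influence has no a priori bound. Error is therefore measured against the *downward sensitivity* $\mathrm{DS}_{\mathbf Q}(\mathbf I)$, the largest $\ell_2$ contribution to the queries $\mathbf Q=(Q_1,\dots,Q_d)$ of a user who is present in the instance $\mathbf I$.

### 1.1 Multiple Queries with Self-joins

Write $\Lambda=\ln(e^\varepsilon/\delta)$. The main theorem of Dong, Sun, and Yi [8, Theorem 5.11] gives a polynomial-time $(\varepsilon,\delta)$-DP mechanism for any $d$ select-join-aggregate (SJA) queries with nonnegative integer weights. With probability at least $1-\beta$, its $\ell_2$ error is

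$$O\left(\frac{\sqrt{d\Lambda\ln(1/\beta)}}{\varepsilon^2}\cdot \mathrm{DS}_{\mathbf Q}(\mathbf I)\cdot\left(\ln\frac{\ln \mathrm{DS}_{\mathbf Q}(\mathbf I)}{\beta}+\Lambda\right)\right).\tag{1}$$

We read each logarithm inside $O(\cdot)$ as at least 1, so we may assume $\delta,\beta\le 1/4$. Their mechanism deletes users fractionally until every contribution is below a threshold. The proof then faces two challenges.

*Challenge 1: Comparing deletions.* With self-joins, a join result belongs to several users, and the best deletions on neighboring instances may be unrelated. In [8], the resulting answers are compared by putting the solutions in a normal form and splitting their difference by sign. A separate hybrid argument over the users bounds the bias.

*Challenge 2: Calibrating the noise.* The sensitivity is about the threshold times the number of deleted users, and both numbers are private. In [8], the first is chosen by the sparse vector technique (SVT). The second is bounded by another private estimate, which calls for a "second-order" Gaussian mechanism.

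### 1.2 Our Results

For the first challenge, we treat the outcome of a fractional deletion as an instance in its own right. Deletions then commute, so the sensitivity bound is just the bias bound applied twice (Lemma 4.1).

For the second, we fix a public deletion budget and ask which threshold it achieves. If a slightly different budget achieves the same threshold, then so do all neighboring instances, and the ordinary Gaussian mechanism applies. Otherwise, we double the budget. A failed test shows that the threshold has dropped by a factor of 4, so the product of budget and threshold decays geometrically.

In the setting of (1), and for every $\varepsilon>0$, this gives a polynomial-time $(\varepsilon,\delta)$-DP mechanism whose error, with probability at least $1-\beta$, is

$$O\left(\frac{\Lambda}{\varepsilon}\cdot \mathrm{DS}_{\mathbf Q}(\mathbf I)\cdot\left(1+\frac{\sqrt{\Lambda\,(d+\ln(1/\beta))}}{\varepsilon}\right)\right).\tag{2}$$

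For $\varepsilon\le d$, bound (2) implies (1) and has no $\ln\ln\mathrm{DS}_{\mathbf Q}(\mathbf I)$ term. The analysis in [8] has constant $\varepsilon$ in mind, and (1) cannot hold uniformly as $\varepsilon\to\infty$. Section 5.2 shows that (2) implies (1) for all parameters at which (1) is attainable.

The proof of (2) occupies Sections 4 and 5.1, together with one elementary lemma on Laplace noise. It otherwise uses only basic composition, the Gaussian mechanism and its tail bound, and polynomial-time convex optimization. The bias bound holds with certainty, and an additive error of 1 in the convex programs is harmless. We have not optimized constants, and we make no claim about practical performance.

## 2 RELATED WORK

The closest work is [8], which builds on the single-query mechanism R2T [7]. Our convex program is theirs with the auxiliary variables eliminated. Fractional vertex deletion appeared earlier in the work of Blocki et al. [3] on graphs, and it is also used in N2E [14]. Lemma 4.1 distills two ideas of [8]: comparing two sub-instances through their intersection (their Lemma 5.5), and multiplying two fractional solutions (their inequality (22)).

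Our test is an instance of propose-test-release, due to Dwork and Lei [9], who also round a scale parameter to a geometric grid. We use it in the distance-to-instability form of Thakurta and Smith [17], with truncated Laplace noise [12]. The interleaving in Lemma 4.2(a) is the kind of property behind the shifted inverse mechanism [11]. We are not aware of an earlier use of a doubling deletion budget in which each failed test pays for the next round.

Recent work has pursued other goals. DP-S4S [16] adapts the mechanism of [8] to Rényi DP, via smooth sensitivity, in order to combine it with sampling. Aden-Ali et al. [1] give fast Lipschitz extensions for graphs and leave hypergraphs open. Bobocea and Smith [4] apply these to vector sums over edges, given a degree bound and a clipping bound. Afzali et al. [2] privately evaluate black-box vector-valued functions with a finite range, using a number of deletions polynomial in $d$.

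## 3 PRELIMINARIES

### 3.1 SJA Queries

We use the model of [8], with the join results of all $d$ queries placed in one list. An *instance* $\mathbf I$ has users $[N]$ and join results $[M]$. Result $j$ references a set $D_j\subseteq[N]$ of users and has a weight $\mathbf w_j\in\mathbb R^d_{\ge0}$. A result of $Q_k$ with aggregation value $\psi\in\mathbb N$ has weight $\psi$ in coordinate $k$ and 0 elsewhere. Thus inputs have integer weights, while real weights arise only as intermediate objects. With $\|\cdot\|$ the $\ell_2$ norm, define

$$\mathbf Q(\mathbf I)=\sum_j\mathbf w_j,\qquad \mathbf S_i(\mathbf I)=\sum_{j:\,i\in D_j}\mathbf w_j,\qquad \mathrm{DS}(\mathbf I)=\max_i\|\mathbf S_i(\mathbf I)\|,$$

where $\mathrm{DS}(\mathbf I)=0$ if there are no users. Two instances are *neighbors*, written $\mathbf I\sim\mathbf I'$, if one arises from the other by removing a user and all results that reference that user. No bound on $|D_j|$ or on the weights is assumed.

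Running time is measured in the size of this representation. As in [8], noise sampling and arithmetic on the privacy parameters are taken to be exact. We will repeatedly use that $\mathbf 0\le\mathbf a\le\mathbf b$ coordinatewise implies $\|\mathbf a\|\le\|\mathbf b\|$.

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in A]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in A]+\delta$ for all $\mathbf I\sim\mathbf I'$ and all events $A$. By *basic composition* [10, Theorem 3.16], any function of finitely many independent $(\varepsilon_t,\delta_t)$-DP outputs is $(\sum_t\varepsilon_t,\sum_t\delta_t)$-DP. Throughout, let

$$K=\Lambda/\varepsilon\ge1,\qquad \sigma=5\sqrt\Lambda/\varepsilon,$$

and let $\mathbf Y$ be a standard Gaussian vector in $\mathbb R^d$. With probability at least $1-\beta$, we have $\|\mathbf Y\|\le\sqrt d+\sqrt{2\ln(1/\beta)}$ [5, Theorem 5.6].

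**Lemma 3.1 (Gaussian Mechanism [6]).** *If $\|\mathbf a-\mathbf a'\|\le\Delta$, then for every event $A$,*

$$\Pr[\mathbf a+\Delta\sigma\mathbf Y\in A]\le e^{\varepsilon/2}\Pr[\mathbf a'+\Delta\sigma\mathbf Y\in A]+\delta/2.$$

Indeed, [6, Propositions 1.3 and 1.6] give this with exponent $1/(2\sigma^2)+\sqrt{2\ln(2/\delta)}/\sigma\le\varepsilon/50+2\varepsilon/5$.

Let $U$ have density proportional to $e^{-\Lambda|u-2|}$ on $[1,3]$.

**Lemma 3.2 (Truncated Laplace Mechanism, cf. [12]).** *Let $0\le\theta\le1$. If $|s(\mathbf I)-s(\mathbf I')|\le\theta/K$ for all $\mathbf I\sim\mathbf I'$, then $s(\mathbf I)-U$ is $(\theta\varepsilon,\theta\delta)$-DP.*

*Proof.* Where both output densities are positive, their ratio is at most $e^{\Lambda\theta/K}=e^{\theta\varepsilon}$. The rest of either support is an end segment of length at most $\theta/K$. An end segment of length $1/K$ has mass $e^{-\Lambda(1-1/K)}\Pr[2\le U\le 2+1/K]\le\delta$. Since the density decreases outward, its outermost $\theta$-fraction has mass at most $\theta\delta$. □

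## 4 FRACTIONAL DELETIONS

### 4.1 Deletions Commute

A *deletion* is a vector $x\in\mathbb R_{\ge0}^N$, and its *cost* is $|x|=\sum_ix_i$. Let $\mathbf I\ominus x$ be the instance obtained by multiplying each $\mathbf w_j$ by

$$\max\Big(0,\;1-\sum_{i\in D_j}x_i\Big).$$

Call $x$ *$r$-feasible* if $\mathrm{DS}(\mathbf I\ominus x)\le r$.

**Lemma 4.1.** *For any instance $\mathbf I$ and deletions $x,y$:*

*(a) $\|\mathbf Q(\mathbf I)-\mathbf Q(\mathbf I\ominus x)\|\le|x|\cdot\mathrm{DS}(\mathbf I)$.*

*(b) If $x$ and $y$ are $r$-feasible, then $\|\mathbf Q(\mathbf I\ominus x)-\mathbf Q(\mathbf I\ominus y)\|\le(|x|+|y|)\,r$.*

*Proof.* Coordinatewise,

$$\mathbf 0\le\mathbf Q(\mathbf I)-\mathbf Q(\mathbf I\ominus x)\le\sum_j\sum_{i\in D_j}x_i\mathbf w_j=\sum_ix_i\,\mathbf S_i(\mathbf I),$$

which gives (a). For (b), note that $(\mathbf I\ominus x)\ominus y=(\mathbf I\ominus y)\ominus x$. By (a), the answer on this instance is within $|y|r$ of $\mathbf Q(\mathbf I\ominus x)$ and within $|x|r$ of $\mathbf Q(\mathbf I\ominus y)$. □

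### 4.2 From Budgets to Thresholds

For each *threshold* $r\in\{0,1,4,16,\dots\}$, fix an $r$-feasible deletion $x_r(\mathbf I)$ whose cost is at most the minimum plus 1. Take $x_r(\mathbf I)=0$ when $r\ge\mathrm{DS}(\mathbf I)$.

Such a deletion can be found in polynomial time. Each coordinate of $\mathbf S_i(\mathbf I\ominus x)$ is nonnegative, convex, and nonincreasing in $x$. Hence the $r$-feasible points of $[0,2]^N$ form a closed convex set that contains $[1,2]^N$ and has an exact membership test. This set contains a cheapest deletion, since entries can be capped at 1. For such a set, the ellipsoid method [13, Section 4.3] finds, in time polynomial in the input size and $\log(1/\eta)$, a point within distance $\eta$ of the set whose coordinate sum is at most the minimum plus $\eta$. Take $\eta=1/(N+1)$ and add $\eta$ to every coordinate.

For a *budget* $k\ge0$, define the threshold it achieves and the corresponding answer:

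$$\tau_{\mathbf I}(k)=\min\{r:|x_r(\mathbf I)|\le k\},\qquad \mathbf Q(\mathbf I,k)=\mathbf Q\big(\mathbf I\ominus x_{\tau_{\mathbf I}(k)}(\mathbf I)\big).$$

The function $\tau_{\mathbf I}$ is nonincreasing. Also $\tau_{\mathbf I}(0)\le4\,\mathrm{DS}(\mathbf I)$, because integer weights make $\mathrm{DS}(\mathbf I)$ either 0 or at least 1.

**Lemma 4.2.** *For any $\mathbf I\sim\mathbf I'$ and $k\ge0$:*

*(a) $\tau_{\mathbf I'}(k+2)\le\tau_{\mathbf I}(k)$.*

*(b) If $\tau_{\mathbf I}(k)=\tau_{\mathbf I'}(k)=r$, then $\|\mathbf Q(\mathbf I,k)-\mathbf Q(\mathbf I',k)\|\le(2k+1)\,r$.*

*Proof.* Let $v$ be the extra user of the larger instance. An $r$-feasible deletion on the larger instance restricts to an $r$-feasible deletion on the smaller. Conversely, one on the smaller instance extends, by $x_v=1$, to an $r$-feasible deletion on the larger with the same answer. So the minimum costs differ by at most 1. Hence $|x_r(\mathbf I)|$ and $|x_r(\mathbf I')|$ differ by at most 2, which gives (a).

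For (b), the extension yields two $r$-feasible deletions on the larger instance, with costs at most $k$ and $k+1$. Apply Lemma 4.1(b). □

## 5 MULTIPLE QUERIES WITH SELF-JOINS

### 5.1 A Polynomial-time Algorithm

By Lemma 4.2(b), we may release $\mathbf Q(\mathbf I,k)$ with Gaussian noise once we know that all neighbors have the same threshold at $k$. Algorithm 1 checks this by testing whether $\tau_{\mathbf I}$ is constant on a random window around $k=9h_t$.

> **Algorithm 1:** Multiple queries with self-joins.
>
> **Input:** $\mathbf I,\varepsilon,\delta$
>
> 1. **for** $t=0,1,2,\dots$ **do**
> 2. &emsp; $h_t\leftarrow2^{t+3}K$; draw a fresh copy of $U$;
> 3. &emsp; **if** $\tau_{\mathbf I}(9h_t-Uh_t)=\tau_{\mathbf I}(9h_t+Uh_t)$ **then**
> 4. &emsp;&emsp; **return** $\widetilde{\mathbf Q}(\mathbf I)=\mathbf Q(\mathbf I,9h_t)+19h_t\,\tau_{\mathbf I}(9h_t)\,\sigma\,\mathbf Y$;

**Lemma 5.1.** *The outcome of the test in round $t$ is $(\varepsilon/2^{t+2},\delta/2^{t+2})$-DP. If this test can pass on $\mathbf I$, then $\tau_{\mathbf I'}(9h_t)=\tau_{\mathbf I}(9h_t)$ for all $\mathbf I'\sim\mathbf I$.*

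*Proof.* Write $h=h_t$ and $k=9h$. Suppose that $\tau_{\mathbf I}(k-uh)=\tau_{\mathbf I}(k+uh)$ for some $u\in[2/h,3]$. By Lemma 4.2(a) and monotonicity,

$$\tau_{\mathbf I}(k+uh)\le\tau_{\mathbf I'}(k+uh-2)\le\tau_{\mathbf I'}(k)\le\tau_{\mathbf I'}(k-uh+2)\le\tau_{\mathbf I}(k-uh).$$

Both ends equal $\tau_{\mathbf I}(k)$, so equality holds throughout. Since $U\ge1\ge2/h$, the second claim follows.

Let $s(\mathbf I)$ be the supremum of the $u\in[0,3]$ with $\tau_{\mathbf I}(k-uh)=\tau_{\mathbf I}(k+uh)$. The chain above shows that $s(\mathbf I')\ge s(\mathbf I)-2/h$, and $2/h=2^{-t-2}/K$. Up to a null event, the test passes exactly when $s(\mathbf I)-U>0$. The first claim thus follows from Lemma 3.2. □

**Theorem 5.2.** *For any $\varepsilon>0$, any $0<\delta,\beta\le1/4$, and any $d$ SJA queries with nonnegative integer weights, Algorithm 1 runs in polynomial time and is $(\varepsilon,\delta)$-DP. On every $\mathbf I$, with probability at least $1-\beta$,*

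$$\|\widetilde{\mathbf Q}(\mathbf I)-\mathbf Q(\mathbf I)\|=O\Big(K\cdot\mathrm{DS}(\mathbf I)\cdot\big(1+\sigma\sqrt{d+\ln(1/\beta)}\big)\Big),$$

*which is bound (2). The hidden constant is absolute.*

*Proof.* Let $T=T(\mathbf I)$ be the first round whose test passes. The window of round $t$ lies in $[6h_t,12h_t]=[6h_t,6h_{t+1}]$. So a failure in round $t$ implies $\tau_{\mathbf I}(6h_{t+1})<\tau_{\mathbf I}(6h_t)$, and a smaller threshold is smaller by a factor of at least 4.

*Running time.* Only $O(\log(2+\mathrm{DS}(\mathbf I)))$ thresholds are at most $4\,\mathrm{DS}(\mathbf I)$. This bounds both $T$ and the number of convex programs to be solved.

*Privacy.* By Lemma 5.1 and basic composition, $T$ is $(\varepsilon/2,\delta/2)$-DP. Only finitely many rounds matter for any pair of instances.

Fix $\mathbf I\sim\mathbf I'$ and an event $A$. Let $g_{\mathbf I}(t)$ be the probability that the vector in line 4, for round $t$, lies in $A$. Put $\varphi(t)=\min(1,e^{\varepsilon/2}g_{\mathbf I'}(t))$. If $t$ is a possible value of $T(\mathbf I)$, then by Lemma 5.1 both instances have the same threshold $r$ at $9h_t$. By Lemma 4.2(b), the two Gaussian means are within $19h_tr$. So Lemma 3.1 gives $g_{\mathbf I}(t)\le\varphi(t)+\delta/2$. Therefore

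$$\begin{aligned}\Pr[\widetilde{\mathbf Q}(\mathbf I)\in A]&\le\mathbb E\,\varphi(T(\mathbf I))+\delta/2\\&\le e^{\varepsilon/2}\,\mathbb E\,\varphi(T(\mathbf I'))+\delta\\&\le e^{\varepsilon}\Pr[\widetilde{\mathbf Q}(\mathbf I')\in A]+\delta.\end{aligned}$$

The second line applies the privacy of $T$ to the level sets of $\varphi$, which takes values in $[0,1]$.

*Utility.* Let $r_t=\tau_{\mathbf I}(9h_t)$. For $t\le T$, all earlier rounds failed, so $r_t\le\tau_{\mathbf I}(6h_t)\le4^{1-t}\,\mathrm{DS}(\mathbf I)$. Hence

$$h_tr_t\le32\cdot2^{-t}\cdot K\cdot\mathrm{DS}(\mathbf I).\tag{3}$$

The deletions that define $\mathbf Q(\mathbf I,9h_t)$ and $\mathbf Q(\mathbf I,9h_{t+1})$ are both $r_t$-feasible, and their costs add up to at most $27h_t$. Use Lemma 4.1(a) for round 0 and Lemma 4.1(b) between consecutive rounds. With (3), this gives

$$\|\mathbf Q(\mathbf I)-\mathbf Q(\mathbf I,9h_T)\|\le9h_0\,\mathrm{DS}(\mathbf I)+\sum_{t<T}27h_tr_t=O(K\cdot\mathrm{DS}(\mathbf I)).$$

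Again by (3), the noise has norm $19h_Tr_T\sigma\|\mathbf Y\|=O(K\cdot\mathrm{DS}(\mathbf I)\cdot\sigma\|\mathbf Y\|)$. The Gaussian tail bound completes the proof. □

### 5.2 Recovering the Original Bound

Let $L=\ln(1/\beta)$ and $B=\sqrt{d\Lambda L}\,(\Lambda+L)/\varepsilon^2$. The expression in (1) is $\Omega(B\cdot\mathrm{DS}(\mathbf I))$ on every instance. The noise term of (2) is always $O(B\cdot\mathrm{DS}(\mathbf I))$, since $d+L\le2dL$. So (2) implies (1) as soon as $K=O(B)$. If $\varepsilon\le d$, then $\varepsilon\le\sqrt{d\Lambda}$ and $K\le B$. This covers the range $\varepsilon=O(1)$ as well, at the cost of a constant factor.

It remains to consider large $\varepsilon$. A standard packing argument shows that the bias term $K\cdot\mathrm{DS}(\mathbf I)$ is then unavoidable.

**Lemma 5.3.** *Let $\varepsilon\ge1$, $0<\delta\le1/4$, and $d\ge1$. There are $d$ SJA queries such that every $(\varepsilon,\delta)$-DP mechanism has error at least $K\cdot\mathrm{DS}(\mathbf I)/8$, with probability more than $1/4$, on some $\mathbf I$ with $\mathrm{DS}(\mathbf I)\ge4$ and $\ln\ln\mathrm{DS}(\mathbf I)=O(\Lambda)$.*

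*Proof.* Let $Q_1$ sum one value per user, and let the other queries be zero. Put $n=1+\lfloor\ln(1/(4\delta))/\varepsilon\rfloor$, so that $n\ge K/4$, and put $m=\lfloor e^\Lambda\rfloor+1$. For $a\in\{4,4^2,\dots,4^m\}$, let $\mathbf I_a$ have $n$ users of value $a$. Then $\mathrm{DS}(\mathbf I_a)=a$ and $\ln\ln a=O(\Lambda)$.

Suppose that on each $\mathbf I_a$ the error is below $na/2$ with probability at least $3/4$. Let $p_a$ be the probability that, on the empty instance, the first output coordinate lies in $(na/2,3na/2)$. Applying the definition of DP $n$ times gives

$$\tfrac34\le e^{n\varepsilon}p_a+\delta\sum_{i=0}^{n-1}e^{i\varepsilon}\le e^{n\varepsilon}p_a+2\delta e^{(n-1)\varepsilon}\le e^{n\varepsilon}p_a+\tfrac12.$$

Thus $p_a\ge e^{-n\varepsilon}/4\ge e^{-\Lambda}$. The $m>e^\Lambda$ intervals are disjoint, a contradiction. □

Now suppose that some $(\varepsilon,\delta)$-DP mechanism attains (1) with hidden constant $C$, for given $d,\delta,\beta$ and $\varepsilon\ge1$. On the instance of Lemma 5.3, bound (1) is $O(CB\cdot\mathrm{DS}(\mathbf I))$. This forces $K=O(CB)$, and we obtain the following.

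**Corollary 5.4.** *In the setting of Theorem 5.2, Algorithm 1 attains (1) with an absolute constant whenever $\varepsilon\le d$. For any other parameters, if (1) is attainable with constant $C$ for all sets of $d$ queries, then Algorithm 1 attains it with constant $O(C+1)$.*

The condition in the second sentence cannot be dropped. For $d=1$, $\delta=\beta=1/4$, and $\varepsilon\to\infty$, we have $B\to0$ while $K\ge1$, so no mechanism attains (1) with a fixed constant.
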